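# Pure Fully Oblivious Differential Privacy in the Augmented Shuffle Model: Central Accuracy at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the augmented shuffle model of DP (Differential Privacy), a shuffler samples users' messages, adds dummies, and permutes the result without reading the messages. Murakami, Sei, and Eriguchi recently introduced FODP (Fully Oblivious DP), which also protects the shuffler's memory and instruction traces. Their frequency estimation algorithms give only approximate FODP. Even pure DP for the output alone costs them a squared count error linear in the number $n$ of users.

We show that *pure* $\varepsilon$-FODP is achievable in this model with error no larger than that of the central geometric mechanism. For $d$ items, $\varepsilon\le1$, $0\le\delta\le1/n$, and $n$ at least a large constant times $d/\varepsilon^3$, the optimal number of dummies at this accuracy is
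$$\Theta\Big(\frac d\varepsilon\min\Big\{\log\frac1\delta,\ d\log\frac nd\Big\}\Big).$$
For pure FODP with fixed $\varepsilon$ and $d=n^{o(1)}$, we determine the leading constant within a factor $\frac{d+1}{d-1}$. We also show that a full shuffle is unnecessary. With a sufficient budget of $\bar D\le n$ dummies, the optimal runtime is $\Theta(n\log\frac{nd}{\varepsilon\bar D})$, up to an additive $O(n\log\log n)$.

## 1 Introduction

The shuffle model places an intermediate party between the users and the data collector [3]. In its *augmented* version [2, 4], this party may also discard messages and insert dummies. Users can then send their values without noise, so colluding users cannot weaken anyone else's privacy. The shuffler does not have to decrypt a message for any of these operations [2].

Murakami, Sei, and Eriguchi [1] run the shuffler inside a TEE (Trusted Execution Environment). Since a TEE can leak memory accesses and control flow, they define FODP, which requires DP for the output and these traces jointly. Their main result concerns the algorithm FOLNF\* [1, Theorems 5–7]. It pads the memory with symbols $\bot$ called *bots*, and provides $(\varepsilon,\delta)$-DP and $(\varepsilon^*,\delta^*)$-FODP.

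**Privacy Issue.** This result has $\varepsilon^*\ge\varepsilon$ and always has $\delta^*>0$. The output alone can be made purely private, but only by keeping each user with probability $1-e^{-\varepsilon/2}$. The squared error of the counts then rises from about $8d/\varepsilon^2$ to $\Omega(n/\varepsilon)$.

**Efficiency Issue.** Every algorithm in [1] applies a uniform permutation to all messages, which takes $\Omega(n\log n)$ oblivious swaps. No lower bound on dummies or runtime is given there. This leaves a question: *can an augmented shuffler achieve pure FODP with central accuracy, and what is the least it must pay?*

### 1.1 Our Approaches

Dummy counts cannot be negative. Hence some outputs lie on the edge of the support and are impossible under a neighboring database. We cover these outputs with a rare *decoy mode*. In this mode, the shuffler replaces the users by a random fake database and draws its noise from the edge. We pair the decoy mode with a *zero-sum* noise distribution, under which the memory size is constant.

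To save time, we shuffle only within small blocks. Each block receives its own large noise. A final batch of dummies cancels the sum of these noises and leaves one geometric noise vector.

**Our Contributions.** We prove the following.

- The gap between $(\varepsilon,\delta)$ and $(\varepsilon^*,\delta^*)$ in FOLNF\* can be removed for all parameters, and no bots need be output (Corollary 1).
- The algorithm FOZS provides pure FODP with central accuracy (Theorem 4).
- The algorithm FOBS provides the same guarantee faster when more dummies are allowed (Theorem 5). For example, when $d/\varepsilon$ is polylogarithmic in $n$, it runs in time $O(n\log\log n)$ with $o(n)$ dummies.
- We give matching lower bounds for every shuffler that does not read or duplicate the users' values (Theorems 6 and 7, Corollary 2). In particular, pure DP with central accuracy needs a number of dummies quadratic in $d$.

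The table compares the algorithms under condition (A) of Section 4. The loss is the expected squared $\ell_2$ error of the counts. The central geometric mechanism has loss $d\sigma_\varepsilon^2\approx8d/\varepsilon^2$.

| Algorithm | FODP | Loss | Dummies | Runtime |
|---|---|---|---|---|
| FOLNF\* [1], no sampling | approximate | $\approx d\sigma_\varepsilon^2$ | $\Theta(\frac d\varepsilon\log\frac1\delta)$, plus bots | $\Omega(n\log n)$ |
| FOLNF\* [1], pure DP output | approximate | $\Theta(n/\varepsilon)$ | $O(d)$, plus bots | $\Omega(n\log n)$ |
| FOZS | pure | $\le d\sigma_\varepsilon^2$ | $D=O(\frac{d^2}\varepsilon\log\frac nd)$ | $O((n+D)\log n)$ |
| FOBS | pure | $\le d\sigma_\varepsilon^2$ | any larger budget $\bar D\le n$ | $O(n\log\frac{nd\log n}{\varepsilon\bar D})$ |

**Technical Novelty.** Our algorithms build on three known ideas.

First, Balcer and Vadhan [8] obtain pure DP by mixing in a data-independent distribution, and Ghazi et al. [6] use rare drops to handle the edge of a support. We arrange the mixture so that a shuffler can run it without reading the data, separately in each block.

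Second, our noise is a truncated discrete relative of $K$-norm noise [9] and of noise conditioned on an invariant [10]. We write it as a difference of two random compositions, which gives an oblivious sampler and a short variance bound.

Third, noise that cancels in the total appears in [7].

The lower bound on dummies starts from group privacy, as packing arguments do [9]. Its new step shows that a purely private shuffler must sometimes drop many users *and still guess their histogram*. The lower bounds on swaps are in the balls-and-bins tradition [13, 19].

**Comparison with Other Models.** A TEE that is allowed to read the values can compute the histogram by oblivious sorting [11] or by a counting circuit [12], and then add geometric noise. This is a central DP algorithm, and it attains pure FODP without dummies. Our results concern the augmented shuffle model, in which the shuffler never computes on the values. Our lower bounds do not apply to unrestricted TEEs.

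## 2 Related Work

**Shuffle Model.** Without augmentation, single-message protocols with pure DP are no stronger than local protocols [5]. The pure histogram protocol of [6] uses $O(d\log n/\varepsilon)$ messages per user. Near-central accuracy with almost one message per user is known under approximate DP [7]. In the augmented model, the pure protocol of [2] is the sampling protocol described above. To our knowledge, no earlier protocol in this model combines one message per user, pure DP, and loss independent of $n$, even when traces are ignored.

**Oblivious Algorithms.** Allen et al. [11] combine shifted noise, padding, and a full shuffle to obtain approximate DP for the output and the memory trace. Sasy et al. [16] give fully oblivious shuffles. Differentially oblivious shuffles [14, 15] relax uniform shuffling in order to amplify *local* noise, whereas our users add none. Koucký and Král [12] also work on small blocks to avoid a $\log n$ factor, but their circuit inspects the values.

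## 3 Preliminaries

### 3.1 Basic Notations

A database is $\mathbf x\in[d]^n$, where $n,d\ge2$. Its histogram is $h(\mathbf x)$, and $\mathbf f=h(\mathbf x)/n$. We write $|g|$ for $\|g\|_1$, $\mathbf 1$ for the all-ones vector, $e_a$ for a unit vector, and $\Pi$ for the orthogonal projection onto vectors with coordinate sum zero. Let
$$\Delta_s=\{g\in\mathbb Z_{\ge0}^d:|g|=s\},\qquad M_s=|\Delta_s|=\binom{s+d-1}{d-1}.$$

The *loss* of an estimate $\hat{\mathbf f}$ is
$$\alpha=\max_{\mathbf x}\ \mathbb E\|n\hat{\mathbf f}-h(\mathbf x)\|_2^2 .$$
This is $n^2$ times the expected $\ell_2$ loss used in [1].

Let $\mathsf{Geo}(\varepsilon)$ be the distribution on $\mathbb Z$ with mass proportional to $q^{|k|}$, where $q=e^{-\varepsilon/2}$. Its variance is
$$\sigma_\varepsilon^2=\frac{2q}{(1-q)^2}=\frac1{2\sinh^2(\varepsilon/4)},$$
which lies in $[7/\varepsilon^2,8/\varepsilon^2]$ for $\varepsilon\le1$. The central geometric mechanism adds this noise to every count. We say that an algorithm has *central accuracy* if $\alpha\le d\sigma_\varepsilon^2$.

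### 3.2 DP and FODP

The *view* $V(\mathbf x)$ of an algorithm consists of its output, its sequence of memory accesses, and its sequence of executed instructions.

**Definition 1** (FODP [1]). An algorithm provides $(\varepsilon,\delta)$-FODP if, for all $\mathbf x,\mathbf x'$ that differ in one entry and every set $E$,
$$\Pr[V(\mathbf x)\in E]\le e^\varepsilon\Pr[V(\mathbf x')\in E]+\delta .$$
It provides $(\varepsilon,\delta)$-DP if this holds for the output alone. The guarantee is *pure* if $\delta=0$, and we then omit $\delta$.

**Fully Oblivious Primitives.** We use the primitives of [1]: arithmetic, comparison, a uniform random number in $[0,1)$, and OSWAP. The last one exchanges two cells according to a secret bit and reveals only their addresses. Like the analysis in [1], we treat real arithmetic and random reals as exact. Each primitive costs one step, so we omit the factor $\log d$ that [1] charges for the length of a value.

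We sort with an AKS network [17], which has $O(k\log k)$ comparators for $k$ inputs. Networks and tables that depend only on public parameters are regarded as precomputed.

### 3.3 Augmented Shuffle DP Protocols

The LNF (Local-Noise-Free) protocol [2] keeps each user with probability $\beta$. For each item it adds a number of dummies drawn independently from a distribution $\mathcal D$, and it then shuffles uniformly. If $\mathcal D$ has variance $\sigma^2$, the loss is $(1-\beta)n/\beta+d\sigma^2/\beta^2$. FOLNF\* implements this protocol with a random number of bots per item. As in [1], we assume that $\mathcal D$ can be sampled with fixed traces.

## 4 Assumptions

**System Model.** The next definition formalizes a shuffler that does not read its messages.

**Definition 2** (Blind algorithm). A *blind* algorithm receives each $x_i$ in a sealed cell. It may compute arbitrarily on its own coins, and it may seal any value in $[d]\cup\{\bot\}$ that it has computed. It may move, erase, OSWAP, or output sealed cells, and these operations and their addresses appear in the traces. It may not read or duplicate a sealed cell. The output is the sequence of values in the output cells.

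FOLNF\* and the other instances of Algorithm 1 in [1] are blind, and so are all our algorithms. An estimate may be any function of the view.

Let $A\subseteq[n]$ be the set of users whose cells are not output. Let $w\in\mathbb Z_{\ge0}^d$ be the histogram of the *dummies*, meaning the output values other than $\bot$ that the algorithm sealed itself. The traces, $A$, $w$, and the output positions of all cells are functions of the coins alone. We measure two costs besides the runtime:

- $D=\mathbb E|w|$, the expected number of dummies;
- $T$, the expected number of OSWAPs on sealed cells.

**Threat Model.** The adversary sees the view and may collude with all users but one. Colluders' messages are just their inputs, which agree in the two neighboring databases. Thus every blind algorithm is robust against collusion with users, by the argument of [1, Lemma 2].

**Remark.** As in [1], the view contains values rather than ciphertexts. If sealing is realized by an inner layer of encryption, that layer must be re-randomized so that colluders cannot recognize their own messages.

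For accuracy and cost bounds, we use the condition
$$0<\varepsilon\le1,\qquad 0\le\delta\le1/n,\qquad n\ge C_0\,d/\varepsilon^3,\tag{A}$$
where $C_0$ is a sufficiently large absolute constant. With $\ln(1/0)=\infty$, let
$$D^*=\frac d\varepsilon\min\Big\{\ln\frac1\delta,\ d\ln\frac nd\Big\}.$$

## 5 Our FODP Algorithms

### 5.1 Removing Bots

The framework of [1] hides each dummy count in its own padded region. However, the total output length is visible to the collector anyway. Standard sorting and scanning suffice to reveal nothing else.

**Lemma 1.** *There is a blind procedure OMIX that takes $k$ sealed cells, a secret set $S\subseteq[k]$ given as $k$ bits, and a secret vector $w\in\mathbb Z_{\ge0}^d$. It outputs the cells in $S$ and $w_j$ copies of each item $j$, in uniformly random order. Its traces are determined by $k$, $d$, and the output length $N$. Its runtime is $O(\bar n\log\bar n)$, where $\bar n=k+d+N$.*

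Sample $S$ and $w$ as in the LNF protocol and call OMIX. The traces are then a function of the output, which proves the following strengthening of [1, Theorem 5].

**Corollary 1.** *If the LNF protocol with parameters $(\mathcal D,\beta)$ provides $(\varepsilon,\delta)$-DP, then this implementation provides $(\varepsilon,\delta)$-FODP and outputs no bots.*

This gives pure FODP, but still with loss $\Omega(n/\varepsilon)$. We now remove that loss.

### 5.2 Our General Framework

**Definition 3** (Noise pair). Let $\nu\ge1$ be an integer, and let $Q$ and $Q^\partial$ be distributions on $\{0,\dots,2\nu\}^d$, each with mean $\nu\mathbf 1$. They form an *$(\varepsilon,\theta)$-pair* if, for all $z\in\mathbb Z^d$ and $a\ne b$,
$$Q(z)\le e^\varepsilon Q(z+e_a-e_b)+\theta\,Q^\partial(z).\tag{1}$$

The distribution $Q^\partial$ describes the edge, where $Q$ alone fails to give pure DP. We require a sampler with fixed traces and runtime $O(d\nu\log(d\nu))$ that draws from $Q$ or $Q^\partial$ according to a secret bit. When $\gamma=0$ below, only $Q$ needs a sampler.

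**Algorithm 1.** The parameters are a number of blocks $m\le n$, an $(\varepsilon_1,\theta)$-pair, a decoy probability $\gamma\in[0,1)$, and $\varepsilon_2\ge0$.

1. Split the users by index into $m$ blocks of sizes $n_t\le\lceil n/m\rceil$.
2. Independently for each block $t$:
   - Draw $o_t\sim\mathrm{Ber}(\gamma)$ and a uniform $g_t\in\Delta_{n_t}$.
   - Draw $z_t\sim Q$ if $o_t=0$, and $z_t\sim Q^\partial$ if $o_t=1$.
   - Call OMIX with dummy vector $z_t+o_tg_t$. Keep all users of the block if $o_t=0$, and none if $o_t=1$ (decoy mode).
3. If $\varepsilon_2>0$, draw $\xi\sim\mathsf{Geo}(\varepsilon_2)^d$ and set $v=\xi-\sum_tz_t$. For each item $j$ in turn, output $v_j-\min_kv_k$ copies of $j$.

Step 3 needs no shuffle. The fake histogram $g_t$ is drawn by the following lemma.

**Lemma 2.** *Given a secret $s$ and a public bound $\bar s\ge s$, a uniform element of $\Delta_s$ can be drawn with fixed traces in time $O((\bar s+d)\log(\bar s+d))$.*

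**Calculation of $\hat{\mathbf f}$.** From the histogram $c$ of the entire output, the collector computes
$$\hat{\mathbf f}=\frac1d\mathbf 1+\frac{\Pi c}{(1-\gamma)n}.$$

**Privacy.** A decoy that happens to guess its block's histogram explains every edge output. This remains true jointly with the output of Step 3.

**Theorem 1.** *Let $\varepsilon=\varepsilon_1+\varepsilon_2$. Algorithm 1 provides $(\varepsilon,\theta)$-FODP. It provides pure $\varepsilon$-FODP if*
$$\theta\le\varepsilon\gamma/M_n.\tag{2}$$

**Accuracy and Efficiency.** The following bounds include the contribution of the decoy mode.

**Theorem 2.** *The estimate $\hat{\mathbf f}$ is unbiased, and*
$$(1-\gamma)^2\alpha\le2\gamma n^2+\begin{cases}m\,\mathbb E\|z_1-\nu\mathbf 1\|_2^2&\text{if }\varepsilon_2=0,\\(d-1)\sigma_{\varepsilon_2}^2&\text{if }\varepsilon_2>0.\end{cases}$$
*In expectation, Step 2 outputs $md\nu+\gamma n$ dummies, and Step 3 outputs at most $2md\nu+O(d\log d/\varepsilon_2)$. The expected runtime is $O((n+md\nu)\log(n/m+d\nu)+D)$.*

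### 5.3 FOZS (Fully Oblivious Zero-Sum Dummies)

**Definition 4** (Zero-sum geometric pair). Draw $s\in\{0,\dots,\nu\}$ with probability proportional to $M_s^2e^{-\varepsilon s}$. Draw $G,G'$ independently and uniformly from $\Delta_s$, and set $z=\nu\mathbf 1+G-G'$. Let $Q$ be the law of $z$, and let $Q^\partial$ be its law given $s=\nu$.

**Theorem 3.** *Definition 4 gives an $(\varepsilon,\theta)$-pair with $\theta=\Pr[s=\nu]$, and it has the required sampler. Moreover,*
$$\mathbb E_Q\|z-\nu\mathbf 1\|_2^2\le\frac{d-1}{d+1}\,d\sigma_\varepsilon^2 .$$
*For $\varepsilon\le1$ and every $\kappa\in(0,1)$,*
$$\theta\le e^{-(1-\kappa)\varepsilon\nu}\Big(\frac4{\kappa\varepsilon}\Big)^{2(d-1)}.\tag{3}$$

Thus the edge probability decays at a rate approaching $\varepsilon$, compared with $\varepsilon/2$ for independent geometric counts. This asymptotically halves the number of dummies.

**Algorithm.** FOZS is Algorithm 1 with $m=1$, $\varepsilon_2=0$, $\gamma=n^{-2}$, and this pair. We take the least $\nu$ that satisfies (2).

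**Theorem 4.** *FOZS provides pure $\varepsilon$-FODP and always outputs exactly $n+d\nu$ values. Under (A), it has central accuracy, uses $D=O(\frac{d^2}\varepsilon\log\frac nd)$ dummies, and runs in time $O((n+D)\log n)$. For fixed $\varepsilon\le1$ and $n\to\infty$,*
$$D\le(1+o(1))\frac{d(d+1)\ln n}\varepsilon .$$

For example, take $\varepsilon=1$ and the size of the Localization dataset in [1], namely $n=164860$ and $d=11$. Then $\nu=190$ satisfies (2), so at most $2090$ extra values are output. Theorems 2 and 3 give $\alpha<74$, while $d\sigma_1^2\approx86$. The pure-DP setting of FOLNF\* has $\alpha>2.5\times10^5$.

### 5.4 FOBS (Fully Oblivious Block Shuffle)

**Algorithm.** FOBS is Algorithm 1 with $\varepsilon_1=\varepsilon/(12d)$, $\varepsilon_2=\varepsilon-\varepsilon_1$, and $\gamma=n^{-2}$. It uses the zero-sum pair for $\varepsilon_1$ with the least $\nu$ that satisfies (2). The number of blocks is proportional to the dummy budget.

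If the budget is too small for one such block, FOBS falls back on a single shuffle. This is FOZS when $\ln(1/\delta)\ge d\ln(n/d)$. Otherwise it uses independent truncated geometric counts, essentially as in [1].

**Theorem 5.** *Assume (A). There is an absolute constant $C_1\ge1$ such that, for every budget $\bar D\ge C_1D^*$, FOBS provides $(\varepsilon,\delta)$-FODP and central accuracy with $D\le\bar D$. If also $\bar D\le n$, its expected runtime is*
$$O\Big(n\log\frac{nd}{\varepsilon\bar D}+n\log\log n\Big).$$
*This includes the case $\delta=0$.*

## 6 Optimality of Our FODP Algorithms

The bounds in this section allow arbitrary correlations among sampling, dummies, and output order. They also allow biased estimates.

### 6.1 Number of Dummies

**Theorem 6.** *For every $\eta\in(0,1]$ there is a constant $C=C(\eta)$ such that every blind $(\varepsilon,\delta)$-FODP algorithm with $0<\varepsilon\le1$ satisfies*
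$$(1+\eta)^2\frac Dd+1\ \ge\ \min\Big\{n,\ \frac1\varepsilon\ln\frac\varepsilon{C\delta},\ \frac\Lambda\varepsilon\Big\},$$
*where*
$$\Lambda=\max\Big\{\frac d2\ln\frac n{C(\alpha+d)},\ (d-1)\ln\frac n{C(\alpha+d+D)}\Big\}.$$
*The same bound holds under $(\varepsilon,\delta)$-DP if the estimate uses only the output.*

Take $\eta=1$ and assume (A). The theorem shows that pure DP with $D<d^2/(4\varepsilon)$ forces $\alpha=\Omega(n)$. For constant $\varepsilon$, the sampling loss in [1, 2] therefore cannot be improved in order until the number of dummies is quadratic in $d$.

### 6.2 Number of Swaps

**Theorem 7.** *Every blind $(\varepsilon,\delta)$-FODP algorithm with $\alpha\le n/8$ satisfies*
$$T\ge\frac n4\log_2\frac1{4\omega},\qquad\text{where }\ \omega=\frac{(e^\varepsilon-1)\min\{1,D/n\}}{d-1}+\delta,\tag{4}$$
*and*
$$T\ge\big((1-2\delta)n-2\alpha\big)\log_2d-n\log_2(2e^\varepsilon).\tag{5}$$

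### 6.3 Comparison of the Upper and Lower Bounds

**Corollary 2.** *Assume (A), and consider blind $(\varepsilon,\delta)$-FODP algorithms.*

1. *The optimal number of dummies for central accuracy is $\Theta(D^*)$.*
2. *If $\delta=0$, $\varepsilon$ is fixed, and $d=n^{o(1)}$, this number lies between $(1-o(1))\frac{d(d-1)\ln n}\varepsilon$ and $(1+o(1))\frac{d(d+1)\ln n}\varepsilon$.*
3. *Let $C_1D^*\le\bar D\le n$, and suppose that $d\ge\ln n$ or $\bar D\le n/\ln n$. The optimal expected runtime for central accuracy with $D\le\bar D$ is $\Theta(n\log\frac{nd}{\varepsilon\bar D})$.*
4. *Fix $\varepsilon$ and $k\ge1$, and let $\delta=n^{-k}$. Suppose that $d\le n/\ln^3n$ and $\log d/\log\log n\to\infty$. Then $(1+o(1))n\log_2d$ swaps on sealed cells suffice for loss $(1+o(1))d\sigma_\varepsilon^2$ with $o(n)$ dummies. At this loss, $(1-o(1))n\log_2d$ swaps are necessary with any number of dummies.*

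## 7 Conclusion

A blind shuffler can provide pure FODP with central accuracy. We determined the order of the number of dummies it needs, and the trade-off between dummies and runtime.

Two gaps remain. One is the factor $\frac{d+1}{d-1}$ in the leading constant. The other is the term $n\log\log n$, which matters only when $nd/(\varepsilon\bar D)=(\log n)^{o(1)}$. We have not implemented the algorithms. An implementation would replace the AKS network by a practical one, at the cost of another logarithmic factor in the block size.

## A Proofs of Statements

### A.1 Proof of Lemma 1

Compute and reveal $N=|S|+|w|$. Create $N$ slots with keys $1,\dots,N$ and $d$ separators with keys $w_1+\dots+w_j+\frac12$ for $j\in[d]$. Sort these records.

In one scan, count the separators that precede each record. A slot preceded by $j-1<d$ separators gets label $j$ and keep-bit $1$. Every other record gets label $\bot$ and keep-bit $0$. Since $|w|\le N$, exactly $w_j$ records get label $j$.

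Seal all labels, and append the $k$ input cells with the keep-bits given by $S$. Give each cell an independent uniform key in $[0,1)$, and add $2$ to the key if its keep-bit is $0$. Sort and output the first $N$ cells. These are the kept cells, in uniformly random order. The two sorting networks and the scans depend only on $k$, $d$, and $N$. ∎

### A.2 Proof of Lemma 2

Set $r=d-1$. For $k=\bar s+d-1,\dots,1$, draw a uniform $U\in[0,1)$. Mark $k$ if $k\le s+d-1$ and $U<r/k$, and subtract the mark bit from $r$. This is ordinary selection sampling, so the marked set is a uniform $(d-1)$-subset of $[s+d-1]$.

Sort the marked indices to the front, obtaining $k_1<\dots<k_{d-1}$. Put $k_0=0$ and $k_d=s+d$, and return $g_j=k_j-k_{j-1}-1$. This map is a bijection from such subsets to $\Delta_s$. No branch or address depends on a secret. ∎

### A.3 Proof of Theorem 1

Let $h_t$ be the histogram of block $t$. Put $\tilde h_t=h_t$ if $o_t=0$, and $\tilde h_t=g_t$ otherwise. The block outputs a uniformly random arrangement of the histogram $c_t=\tilde h_t+z_t$. By Lemmas 1 and 2, its traces are determined by $|c_t|$. The output and traces of Step 3 are determined by $v$. The view is therefore a randomized post-processing of $(c_1,\dots,c_m,v)$.

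Suppose the two databases differ in block $t$, where they have histograms $h$ and $h'=h-e_a+e_b$. Condition on $(\tilde h_{t'},z_{t'})$ for all $t'\ne t$. These variables have the same law under both databases and are independent of block $t$ and of $\xi$. It then suffices to analyze
$$(c,u)=(\tilde h_t+z_t,\ \tilde h_t+\xi),$$
because $v=u-c-\sum_{t'\ne t}z_{t'}$.

Let $W$ be the mass function of $\xi$. (If $\varepsilon_2=0$, delete $u$ and all factors $W$.) The law of $(c,u)$ is
$$P_h(c,u)=(1-\gamma)Q(c-h)W(u-h)+\gamma F(c,u),$$
where
$$F(c,u)=\frac1{M_{n_t}}\sum_{g\in\Delta_{n_t}}Q^\partial(c-g)W(u-g)$$
does not depend on $h$. By (1) and $W(u-h)\le e^{\varepsilon_2}W(u-h')$,
$$P_h(c,u)\le e^\varepsilon(1-\gamma)Q(c-h')W(u-h')+\gamma F(c,u)+\theta\,Q^\partial(c-h)W(u-h).$$

The first two terms total at most $e^\varepsilon P_{h'}(c,u)$. The last term sums to $\theta$ over $(c,u)$. This proves $(\varepsilon,\theta)$-FODP.

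The last term is also at most $\theta M_nF(c,u)$, as the summand $g=h$ shows. Under (2), this is at most $(e^\varepsilon-1)\gamma F(c,u)$. Hence $P_h\le e^\varepsilon P_{h'}$ pointwise. ∎

### A.4 Proof of Theorem 2

**Accuracy.** Since $\Pi\mathbf 1=0$, we have $\Pi c=\sum_t\Pi\tilde h_t+Y$. Here $Y=\Pi\xi$ if $\varepsilon_2>0$, and $Y=\sum_t\Pi(z_t-\nu\mathbf 1)$ otherwise. In both cases, $Y$ has mean zero conditionally on all $(o_t,g_t)$.

By symmetry, $\mathbb E\,\Pi g_t=0$. Thus $\mathbb E\,\Pi c=(1-\gamma)\Pi h(\mathbf x)$, and the estimate is unbiased.

The vectors $\Pi\tilde h_t$ and $Y$ are uncorrelated, so their total variances add. The total variance of $\Pi\tilde h_t$ is at most $\mathbb E\|\tilde h_t-h_t\|_2^2\le2\gamma n_t^2$, and $\sum_tn_t^2\le n^2$. Finally, $\mathbb E\|Y\|_2^2$ equals $(d-1)\sigma_{\varepsilon_2}^2$ if $\varepsilon_2>0$, and is at most $m\,\mathbb E\|z_1-\nu\mathbf 1\|_2^2$ otherwise.

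**Efficiency.** Block $t$ outputs $d\nu+\gamma n_t$ dummies in expectation. Step 3 outputs at most
$$d\Big(\max_jv_j-\min_jv_j\Big)\le2md\nu+2d\|\xi\|_\infty .$$
The tail bound $\Pr[\|\xi\|_\infty\ge y]\le2de^{-\varepsilon_2y/2}$ gives $\mathbb E\|\xi\|_\infty=O(\log d/\varepsilon_2)$. Each block outputs at most $n_t+2d\nu$ values, so the runtime follows from Lemmas 1 and 2. ∎

### A.5 Proof of Theorem 3

**Inequality (1).** Every triple $(s,G,G')$ has probability $e^{-\varepsilon s}/Z$, where $Z=\sum_{s=0}^\nu M_s^2e^{-\varepsilon s}\ge1$. For $s<\nu$, the map
$$(s,G,G')\mapsto(s+1,\ G+e_a,\ G'+e_b)$$
is injective. It changes $z$ to $z+e_a-e_b$ and multiplies the probability by $e^{-\varepsilon}$. The triples with $s=\nu$ contribute exactly $\theta Q^\partial(z)$ to $Q(z)$. This proves (1). The support condition holds because $s\le\nu$, and the mean condition follows by exchanging $G$ and $G'$.

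**Sampling.** Draw $s$ by a full scan of its cumulative distribution table. Replace it by $(1-o)s+o\nu$, where $o$ is the secret bit. Then apply Lemma 2 twice with $\bar s=\nu$.

**Variance.** Given $s$, each coordinate of $G$ is beta-binomial with parameters $(s;1,d-1)$. Its variance is $\frac{(d-1)s(s+d)}{d^2(d+1)}$. Hence
$$\mathbb E_Q\|z-\nu\mathbf 1\|_2^2=\frac{2(d-1)}{d(d+1)}\,\mathbb E[s(s+d)].$$

Let $q=e^{-\varepsilon/2}$. Since $(k+1)M_{k+1}=(k+d)M_k$, we have
$$(k+1)^2\Pr[s=k+1]=q^2(k+d)^2\Pr[s=k]\qquad(0\le k<\nu).$$
Summing over $k$ gives $\|s\|_{L^2}\le q\|s+d\|_{L^2}\le q(\|s\|_{L^2}+d)$. Therefore $\|s\|_{L^2}\le\frac{qd}{1-q}$ and $\|s+d\|_{L^2}\le\frac d{1-q}$. By Cauchy–Schwarz,
$$\mathbb E[s(s+d)]\le\frac{qd^2}{(1-q)^2}=\frac{d^2\sigma_\varepsilon^2}2,$$
which gives the stated bound.

**Edge probability.** The binomial theorem gives $M_\nu\,y^\nu(1-y)^{d-1}\le1$ for $y\in(0,1)$. Take $y=e^{-\kappa\varepsilon/2}$, so that $1-y\ge\kappa\varepsilon/4$. Substituting into $\theta\le M_\nu^2e^{-\varepsilon\nu}$ proves (3). ∎

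### A.6 Proof of Theorem 4

A suitable $\nu$ exists because $M_\nu^2e^{-\varepsilon\nu}\to0$. Privacy follows from Theorem 1, and the output length is fixed because $|z_1|=d\nu$. By (3), for $\varepsilon\le1$ and every $\kappa\in(0,1)$,
$$\nu\le1+\frac{\ln(M_nn^2/\varepsilon)+2(d-1)\ln(4/(\kappa\varepsilon))}{(1-\kappa)\varepsilon}.\tag{6}$$

Assume (A) and put $u=n/d$. Then $M_n\le(e(1+2u))^{d-1}$, $\ln n\le d\ln u$, and $\ln(8/\varepsilon)\le\ln u$. With $\kappa=\frac12$, (6) gives $\nu=O(\frac d\varepsilon\ln u)$. Since $\varepsilon u\ge u^{2/3}$, we also get $\nu\le n$ when $C_0$ is large. The bounds on $D=d\nu+1/n$ and on the runtime follow from Theorem 2.

Under $Q^\partial$ we have $\|z-\nu\mathbf 1\|_2^2\le2\nu^2$. Theorems 2 and 3, together with $\sigma_\varepsilon^2\ge7$, give
$$(1-\gamma)^2\alpha\le\tfrac{d-1}{d+1}d\sigma_\varepsilon^2+4\le\big(d-\tfrac43\big)\sigma_\varepsilon^2+4\le\big(d-\tfrac14\big)\sigma_\varepsilon^2 .$$
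Also $(1-\gamma)^2d\ge d-2d/n^2\ge d-\frac14$. Hence $\alpha\le d\sigma_\varepsilon^2$.

For the last claim, use $M_n\le(n+1)^{d-1}$ and $\kappa=1/\ln n$ in (6). This gives $\nu\le(1+o(1))(d+1)\ln n/\varepsilon$, uniformly in $d$. ∎

### A.7 Proof of Theorem 5

**Single shuffle.** If $\ln(1/\delta)\ge d\ln(n/d)$, FOZS uses $O(D^*)$ dummies.

Otherwise we use the following *product pair*. Let $Q(z)$ be proportional to $e^{-\varepsilon|z-\nu\mathbf 1|/2}$ on $\{0,\dots,2\nu\}^d$. Let $Q^\partial$ be $Q$ conditioned on some coordinate being $0$ or $2\nu$, and let $\theta$ be the probability of this event. On the event, $Q(z)=\theta Q^\partial(z)$. For any other $z$ in the box, $z+e_a-e_b$ is also in the box, and the two masses differ by a factor of at most $e^\varepsilon$. Thus (1) holds, and $\theta\le2de^{-\varepsilon\nu/2}$. Each coordinate can be sampled by a table scan.

Take $\nu=\lceil\frac2\varepsilon\ln\frac{2d}\delta\rceil$, $m=1$, and $\gamma=\varepsilon_2=0$. Theorem 1 gives $(\varepsilon,\delta)$-FODP. Symmetric truncation does not increase the variance, so Theorem 2 gives central accuracy. Since $d\le n\le1/\delta$, we have $D=d\nu=O(D^*)$.

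Choose $C_1$ so that $D\le C_1D^*$ in both cases. If $C_1D^*\le n$, the runtime is $O(n\log n)$.

**Blocks.** Now use the parameters of Section 5.4. Theorem 1 gives pure $\varepsilon$-FODP for every $m$.

The function $y^{-3/2}\sinh y$ decreases on $(0,\frac14]$. Therefore
$$(d-1)\sigma_{\varepsilon_2}^2\le\frac{(d-1)\sigma_\varepsilon^2}{(1-\frac1{12d})^3}\le\frac{(d-1)\sigma_\varepsilon^2}{1-\frac1{4d}}\le\big(d-\tfrac34\big)\sigma_\varepsilon^2 .$$
By Theorem 2, $(1-\gamma)^2\alpha\le(d-\frac34)\sigma_\varepsilon^2+2\le(d-\frac14)\sigma_\varepsilon^2$. Central accuracy follows as in A.6.

Applying (3) with $\varepsilon_1$ and $\kappa=\frac12$ gives $\nu=O(d^2\ln n/\varepsilon)$. By Theorem 2, $md\nu\le D\le mH$, where $H=C_2d^3\ln n/\varepsilon$ for an absolute constant $C_2\ge1$.

**Choice of $m$.** If $\bar D\ge H$, take $m=\min\{n,\lfloor\bar D/H\rfloor\}$. When $\bar D\le n$, we have $n/m\le2nH/\bar D$ and $d\nu\le H$, so the runtime is $O(n\log(nH/\bar D))$.

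If $\bar D<H$, use the single shuffle. The same runtime bound holds, because $n<nH/\bar D$.

Finally, $\log(nH/\bar D)=O(\log\frac{nd}{\varepsilon\bar D}+\log\log n)$. ∎

### A.8 Proof of Theorem 6

**Few users are dropped.** Draw $X$ uniformly from $\{1,2\}^n$. Condition on the coins and on the entries of $X$ outside $A$. The view is then fixed, while each of the first two counts of $h(X)$ has variance $|A|/4$. Hence every blind algorithm satisfies
$$\mathbb E|A|\le2\alpha.\tag{7}$$

**An event with a small count.** Assume $D$ and $\alpha$ are finite, and relabel the items so that $\mathbb Ew_d\le D/d$. Set
$$t=\Big\lfloor\frac{(1+\eta)D}d\Big\rfloor,\qquad K=\lfloor(1+\eta)t\rfloor+1,\qquad\rho=\frac\eta4,\qquad p=\frac\rho2(2e)^{-2/\eta}.$$
Then $K\le(1+\eta)^2D/d+1$, so it suffices to bound $K$ from below. We may assume $K\le n$. Note that $K-t\ge\max\{1,\eta K/2\}$. Markov's inequality gives $\Pr[w_d\le t]\ge\eta/(1+\eta)\ge2\rho$.

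Let $c$ be the output histogram. We use two distributions for $X\in[d-1]^n$, each with a set $E(X)$ of views.

- **(a)** The entries of $X$ are independent and uniform. The set $E(X)$ is defined by $\|n\hat{\mathbf f}-h(X)\|_2^2\le\alpha/\rho$.
- **(b)** A probability vector on $[d-1]$ is drawn uniformly from the simplex, and the entries of $X$ are drawn independently from it. The set $E(X)$ is defined by $|c-h(X)|\le L$, where $L=(D+2\alpha)/\rho$.

In both cases, $\Pr[V(X)\notin E(X)]\le\rho$ by Markov's inequality. For (b), this uses $c-h(X)=w-h(X_A)$ and (7), where $X_A$ is the restriction of $X$ to $A$. Since $X$ does not contain item $d$, we have $c_d=w_d$. Thus, on input $X$,
$$\Pr[V(X)\in E(X),\ c_d\le t]\ge\rho .$$

**Group privacy.** Let $I$ be an independent uniform $K$-subset of $[n]$. Obtain $X'$ from $X$ by setting the entries in $I$ to $d$. Apply Definition 1 $K$ times for each fixed $(X,I)$, and then average. On input $X'$, this gives
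$$\Pr[V(X')\in E(X),\ c_d\le t]\ge\rho e^{-\varepsilon K}-\delta/\varepsilon.\tag{8}$$

On input $X'$, the event $c_d\le t$ requires $|I\cap A|\ge K-t$. The set $I$ is independent of $A$. For any fixed coins with $|A|\le pn$, the probability of this event is therefore at most
$$\binom K{K-t}p^{K-t}\le2^K\cdot\frac\rho2(2e)^{-K}\le\frac\rho2e^{-\varepsilon K}.$$

By (7), $\Pr[|A|>pn]\le2\alpha/(pn)$. Let $\psi$ bound $\Pr_X[V(X')\in E(X)]$ over all $I$ and all coins with $|A|>pn$. Then (8) yields
$$\frac\rho2e^{-\varepsilon K}\le\frac\delta\varepsilon+\frac{2\alpha}{pn}\,\psi.\tag{9}$$

**The dropped histogram is hard to guess.** Put $k=d-2$ and $r=|A|>pn$. If $k=0$, take $\psi=1$. Otherwise, note that $h(X_A)$ is determined by $r$ and its first $k$ coordinates.

An $\ell_1$ ball of radius $R$ contains at most $(2R+k)^k/k!$ points of $\mathbb Z^k$. Indeed, the unit cubes around these points are disjoint and lie in a ball of radius $R+k/2$. Below, $C'$ depends only on $\eta$.

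In case (a), condition also on $X$ outside $A$. This fixes $V(X')$. The event then confines the first $k$ coordinates of $h(X_A)$ to an $\ell_1$ ball of radius $R=\sqrt{k\alpha/\rho}$.

The first $k+1$ coordinates of $h(X_A)$ have the law of independent Poisson variables of mean $r/(k+1)$, conditioned on having sum $r$. A Poisson variable of mean $\lambda$ has all point masses at most $\lambda^{-1/2}$. Also $\Pr[\mathrm{Poi}(r)=r]\ge1/(e\sqrt r)$ by Stirling's bound. Using $k+1\le2k$ and $k!\ge(k/e)^k$, we bound the probability of the event by
$$e\sqrt r\Big(\frac{k+1}r\Big)^{\frac{k+1}2}\frac{(2R+k)^k}{k!}\le e\sqrt{2k}\left(\frac{e\sqrt2\,\big(2\sqrt{\alpha/\rho}+\sqrt k\big)}{\sqrt r}\right)^{k}.$$
Since $e\sqrt{2k}\le4^k$, we may take $\psi=(C'(\alpha+d)/n)^{k/2}$.

In case (b), $h(X_A)$ is Dirichlet-multinomial with all parameters equal to $1$. It is therefore uniform over $\binom{r+k}k\ge r^k/k!$ histograms. On input $X'$, the vector $c$ is within $\ell_1$ distance $2K$ of $h(X)-h(X_A)+w$. The event thus implies $|h(X_A)-w|\le L+2K$, where $w$ is fixed by the coins. Its probability is at most $((2L+4K+k)/r)^k$. Since $K\le4D/d+1$, we may take $\psi=(C'(\alpha+d+D)/n)^k$.

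**Putting together.** By (9), either $e^{-\varepsilon K}\le\frac{4\delta}{\rho\varepsilon}$ or $e^{-\varepsilon K}\le\frac{8\alpha\psi}{\rho pn}$. If the first inequality fails, the second holds for both choices of $\psi$. For a suitable $C$, this gives
$$e^{-\varepsilon K}\le\min\Big\{\Big(\frac{C(\alpha+d)}n\Big)^{d/2},\ \Big(\frac{C(\alpha+d+D)}n\Big)^{d-1}\Big\}=e^{-\Lambda}.$$
Taking logarithms proves the theorem. The traces entered only through $\hat{\mathbf f}$, so the statement for DP follows in the same way. ∎

### A.9 Proof of Theorem 7

**Proof of (4).** Fix an integer $\ell\ge0$. The traces determine a network of moves and swaps. Let $N_i$ be the set of output positions that input $i$ can reach in this network through at most $\ell$ swaps.

Each swap offers two continuations, and a binary tree has at most $2^\ell$ leaves of depth at most $\ell$. Hence $|N_i|\le2^\ell$. By the same argument run backward, each output position belongs to at most $2^\ell$ of the sets $N_i$.

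For $a\in\{2,\dots,d\}$, let $F_{i,a}\in[0,2^\ell]$ be the number of positions in $N_i$ that hold $a$. This is a function of the view. On the database $\mathbf x=(1,\dots,1)$, only dummies can equal such an $a$. Therefore
$$\sum_{i,a}\mathbb E_{\mathbf x}F_{i,a}\le2^\ell\min\{n,D\}.$$

Let $p_i$ be the probability that user $i$ is output after at most $\ell$ swaps. Change $x_i$ to $a$ and keep the coins. Then $F_{i,a}$ never decreases, and it increases by one on this event. Integrating Definition 1 over the level sets of $F_{i,a}$ gives
$$\mathbb E_{\mathbf x}F_{i,a}+p_i\le e^\varepsilon\,\mathbb E_{\mathbf x}F_{i,a}+2^\ell\delta .$$
Summing over $i$ and $a$ and dividing by $d-1$, we obtain $\sum_ip_i\le2^\ell\omega n$.

By (7), at most $n/4$ users are dropped in expectation. In particular, letting $\ell\to\infty$ shows that $\omega>0$. If $4\omega>1$, then (4) is trivial. Otherwise take $\ell=\lfloor\log_2\frac1{4\omega}\rfloor$, so that $\sum_ip_i\le n/4$. In expectation, at least $n/2$ users then pass through at least $\ell+1$ swaps. A swap involves two cells, so $T\ge n(\ell+1)/4$.

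**Proof of (5).** Let $X$ be uniform on $[d]^n$, let $V=V(X)$, and let $b$ be the sequence of control bits of the swaps on sealed cells. The view determines the length of $b$, so $H(b\mid V)\le T$. The pair $(V,b)$ determines $A$ and all entries of $X$ outside $A$. By (7),
$$H(X\mid V)\le T+2\alpha\log_2d.\tag{10}$$

Fix $i$ and the other entries $X_{-i}$. Let $P_a$ be the law of $V$ when $X_i=a$, and let $\bar P=\frac1d\sum_aP_a$. Let $B_a$ be the set on which $P_a>2e^\varepsilon\bar P$. By FODP,
$$P_a(B_a)\le e^\varepsilon\bar P(B_a)+\delta\le\tfrac12P_a(B_a)+\delta,$$
so $P_a(B_a)\le2\delta$. Since $P_a\le d\bar P$ everywhere,
$$\mathrm{KL}(P_a\|\bar P)\le\log_2(2e^\varepsilon)+2\delta\log_2d .$$
Averaging gives the same bound on $I(X_i;V\mid X_{-i})$. Therefore
$$H(X\mid V)\ge\sum_iH(X_i\mid X_{-i},V)\ge n\big((1-2\delta)\log_2d-\log_2(2e^\varepsilon)\big).$$
Together with (10), this proves (5). ∎

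### A.10 Proof of Corollary 2

**Part 1.** The upper bound is Theorem 5. For the lower bound, apply Theorem 6 with $\eta=1$, and put $u=n/d$. Central accuracy gives $\alpha+d\le9d/\varepsilon^2$. By (A), with $C_0$ large,
$$\frac n{C(\alpha+d)}\ge u^{1/3},\qquad\frac\varepsilon{C\delta}\ge\delta^{-2/3},\qquad n\ge\frac d\varepsilon\ln u .$$
Hence $4D/d+1\ge D^*/(6d)$. Since $D^*/d\ge\ln C_0$, this gives $D=\Omega(D^*)$.

**Part 2.** The upper bound is Theorem 4. For the lower bound, we may assume $D\le d^2\ln n/\varepsilon$. Then $\alpha+d+D=n^{o(1)}$, so $\Lambda\ge(1-o(1))(d-1)\ln n$ for each fixed $\eta$. Apply Theorem 6, and let $\eta\to0$ after $n\to\infty$.

**Part 3.** Either hypothesis gives $\frac{nd}{\varepsilon\bar D}\ge\ln n$, so Theorem 5 gives the upper bound.

For the lower bound, (A) gives $\alpha\le n/8$. Since $\bar D\ge d/\varepsilon$ and $\delta\le1/n$, we have $\omega=O(\frac{\varepsilon\bar D}{nd})$. By (4), the runtime is at least $\frac n4(\log_2\frac{nd}{\varepsilon\bar D}-O(1))$. It is also at least the expected output length, which is at least $3n/4$ by (7). These two bounds imply the claim.

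**Part 4.** The lower bound is (5), because $\alpha=O(d)=o(n)$.

For the upper bound, run Algorithm 1 with
$$\gamma=0,\qquad\varepsilon_1=\frac\varepsilon{\ln n},\qquad\varepsilon_2=\varepsilon-\varepsilon_1,\qquad m=\Big\lfloor\frac n{d\ln^3n}\Big\rfloor .$$
Use the product pair of A.7 for $\varepsilon_1$, with $\nu=\lceil\frac2{\varepsilon_1}\ln\frac{2d}\delta\rceil=O(\ln^2n)$. Theorems 1 and 2 give $(\varepsilon,\delta)$-FODP, loss at most $(1+o(1))d\sigma_\varepsilon^2$, and $D=O(n/\ln n)$.

No user is dropped, so the number of dummies in a block is determined by its output length $N=O(d\ln^3n)$. We can therefore sort the dummy labels to the front before sealing them, and seal only those. We then permute the $N$ sealed cells with a Waksman network. Such a network realizes every permutation with at most $N\lceil\log_2N\rceil$ switches [18].

Its control bits for a uniform permutation depend only on the coins. They can be computed with fixed traces, for instance by a Boolean circuit, without touching a sealed cell. The view thus remains a post-processing of $(c_1,\dots,c_m,v)$, and
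$$T\le(n+2md\nu)\big(\log_2d+O(\log\log n)\big)=(1+o(1))\,n\log_2d .\qquad∎$$
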